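# What is the $L^1$ cost of a transition in a non-resonant bilinear quantum system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines, up to a universal factor, the least $L^1$ norm of a real control that steers a bilinear quantum system from one eigenstate arbitrarily close to another, in free time. If the free Hamiltonian has a basis of eigenvectors with rationally independent eigenvalues, this cost lies between $d$ and $26\,d$, where $d$ is the spectral distance of Connes associated with the control operator. The dimension may be infinite and the control operator unbounded. A non-degenerate chain of connectedness alone does not imply such an estimate. With no condition on the eigenvalues, every approximately feasible transfer has zero $L^p$ cost for all $p\neq1$, including $0<p<1$. For the odd states of a planar molecule, the $L^1$ cost from level $j$ to level $k$ is asymptotic to $|k-j|$.

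## 1. INTRODUCTION

### 1.1 Physical context

A particle in a potential $V$, driven by a field of profile $W$ and real amplitude $u(t)$, obeys the equation
$$
\mathrm i\,\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi. \tag{1}
$$
For generic potentials, a suitable field brings any eigenstate $\phi_j$ of $-\Delta+V$ as close as desired to any other eigenstate $\phi_k$. We are interested in the size of the field that this requires.

### 1.2 Cost of a transition

Boussaïd, Caponigro and Chambrion (2013) introduced the least $L^r$ norm $\mathcal C_r(\phi_j,\phi_k)$ needed for such a transfer. For a bounded control operator $B=-\mathrm iW$ and a system with a non-degenerate chain of connectedness, they proved that $\mathcal C_1$ is a distance between eigenstates and that $\mathcal C_r$ vanishes for $r>1$. They left the case $r<1$ open.

Their lower bound for $\mathcal C_1$ is $1/\|B\phi_j\|$. Their upper bound treats one transition at a time, paying a constant times $1/|\langle\phi_l,B\phi_m\rangle|$ for each edge of a path from $j$ to $k$ (Boscain et al., 2012; Chambrion, 2012). Both bounds can be off by an arbitrarily large factor (Remark 1). The situation is similar for the finite-dimensional minimal time problem, in which the drift and the control operator exchange roles: Chambrion (2026) gives a lower bound by commutators and an upper bound by spanning trees. Lower bounds of transport type are also found in Hamazaki (2022) and Van Vu and Saito (2023).

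The commutator argument is elementary. If an observable $F$ is conserved by the free evolution, its mean value changes by at most $\|[F,B]\|\,\|u\|_{L^1}$. Our main result is a converse. *When the eigenvalues are rationally independent, these a priori estimates determine the cost of a transition between eigenstates up to a factor $26$.* We also settle the case $r<1$, and we find the asymptotic cost for the planar molecule, whose spectrum is resonant.

The proof borrows an idea from quantum query complexity, where a dual solution of the adversary bound is turned into an algorithm (Lee et al., 2011; Brandeho and Roland, 2015). More precisely, we use a *catalyst* in the sense of Belovs and Yolcu (2023), a device applied to control problems by Yolcu (2022). These constructions rely on an auxiliary space in which all unitary operations are free, and their running time grows as the error decreases. Here there is no auxiliary space, there is one scalar control, and the cost must stay bounded as the error tends to zero. We dispense with the auxiliary space by means of Grothendieck's inequality, and we remove the error by amplitude amplification (Brassard et al., 2002).

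### 1.3 Content of the paper

Section 2 gives the framework, the main statements and two approximation lemmas. Section 3 contains the proofs, together with a counterexample in the resonant case. Section 4 deals with the planar molecule.

## 2. BILINEAR SYSTEMS AND SPECTRAL DISTANCE

### 2.1 Abstract framework

Let $H$ be a complex Hilbert space, with product antilinear in the first variable. We study
$$
\frac{\mathrm d\psi}{\mathrm dt}=(A+u(t)B)\psi. \tag{2}
$$

**Assumption 1.**

1. $A$ is skew-adjoint, and $H$ has a finite or countable Hilbert basis $(\phi_l)_{l\ge1}$ with $A\phi_l=-\mathrm i\lambda_l\phi_l$.
2. $B:\mathcal D\to H$ is skew-symmetric on $\mathcal D=\operatorname{span}\{\phi_l\}$, and $A+uB$ is essentially skew-adjoint on $\mathcal D$ for every real $u$.

The second condition holds for every bounded skew-adjoint $B$. A *control* is a piecewise constant function $u:[0,T_u]\to\mathbf R$. Its propagator $\Upsilon^u$ at time $T_u$ is the ordered product of the corresponding unitary operators $e^{\tau(A+cB)}$.

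We write $b_{lm}=\langle\phi_l,B\phi_m\rangle$, $\mathcal L_N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$ and $B^{(N)}=(b_{lm})_{l,m\le N}$. Coordinates and diagonal operators refer to the basis $(\phi_l)$.

**Definition 1.** Let $q\in\{2,3,\dots,\infty\}$. The operator $A$ is *non-resonant of order $q$* if $\sum n_l\lambda_l\ne0$ for every nonzero, finitely supported sequence of integers with $|n_l|\le q$. We set $\kappa_q=(1-1/q)^{-2}$, so that $\kappa_2=4$ and $\kappa_\infty=1$.

Order $\infty$ means rational independence. For (1) on a bounded Euclidean domain, this holds for generic $V$ (Mason and Sigalotti, 2010). Order $2$ holds, for instance, if $\lambda_{l+1}\ge3\lambda_l>0$ for all $l$.

### 2.2 The optimal control problem

For unit vectors $\psi_0,\psi_1$, let $\mathcal A^\varepsilon(\psi_0,\psi_1)$ be the set of controls such that $\|\Upsilon^u\psi_0-\psi_1\|<\varepsilon$. For $0<r\le\infty$, and with $\inf\emptyset=+\infty$, put
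$$
\mathcal C_r^\varepsilon(\psi_0,\psi_1)=\inf_{u\in\mathcal A^\varepsilon(\psi_0,\psi_1)}\|u\|_{L^r},\qquad \mathcal C_r=\sup_{\varepsilon>0}\mathcal C^\varepsilon_r .
$$
When $B$ is bounded, allowing all integrable controls does not change $\mathcal C_1$, by density of step functions.

Since propagators are isometries, $\mathcal C_1$ satisfies the triangle inequality. By its definition, it is lower semicontinuous in $\psi_1$.

**Definition 2.** The *spectral distance* between unit vectors is
$$
d(\psi_0,\psi_1)=\sup\big\{\langle\psi_1,F\psi_1\rangle-\langle\psi_0,F\psi_0\rangle\ :\ \|[F,B]\|\le1\big\},
$$
where $F=\operatorname{diag}(f_l)$ ranges over bounded real diagonal operators and the commutator is taken on $\mathcal D$.

This is the distance of Connes (1989) for the diagonal algebra, with $\mathrm iB$ in the role of the Dirac operator. It may be infinite, it depends only on the populations $|\langle\phi_l,\psi_i\rangle|^2$, and it does not involve the eigenvalues. In finite dimension it is the value of a semidefinite program.

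For a nonempty set $S$ of levels, let $H_S$ be the closed span of $\{\phi_l:l\in S\}$. We denote by $\mathcal C_1(\phi_j,S)$ and $d(\phi_j,S)$ the infima of $\mathcal C_1(\phi_j,\psi)$ and $d(\phi_j,\psi)$ over unit vectors $\psi\in H_S$.

**Theorem 1.** *Let $(A,B)$ satisfy Assumption 1.*

*(i) $\mathcal C_1$ is symmetric, and $\mathcal C_1\ge d$ on the unit sphere.*

*(ii) If $A$ is non-resonant of order $q$, then for all levels $j,k$,*
$$
d(\phi_j,\phi_k)\ \le\ \mathcal C_1(\phi_j,\phi_k)\ \le\ 26\,\kappa_q\,d(\phi_j,\phi_k).
$$
*More generally, $d(\phi_j,S)\le\mathcal C_1(\phi_j,S)\le26\,\kappa_q\,d(\phi_j,S)$ for every nonempty set $S$ of levels.*

*(iii) If the eigenvalues are rationally independent, then for all unit vectors $\psi_0,\psi_1$ and $0<\varepsilon\le1$,*
$$
\mathcal C_1^\varepsilon(\psi_0,\psi_1)\le12\,\varepsilon^{-2}\,d(\psi_0,\psi_1).
$$

With $S=\{l:\lambda_l\ge E\}$, statement (ii) gives, up to a constant, the cost of bringing the whole wave function to energies at least $E$.

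The next result shows that a general integral cost is a multiple of the $L^1$ cost. It needs no condition on the eigenvalues.

**Theorem 2.** *Let $(A,B)$ satisfy Assumption 1, and let $\ell:\mathbf R\to[0,\infty)$ be even with $\ell(0)=0$. If $\mathcal A^\varepsilon(\psi_0,\psi_1)\neq\emptyset$, then*
$$
\inf_{u\in\mathcal A^\varepsilon(\psi_0,\psi_1)}\int_0^{T_u}\ell(u(t))\,\mathrm dt=\Big(\inf_{a>0}\frac{\ell(a)}a\Big)\,\mathcal C_1^\varepsilon(\psi_0,\psi_1).
$$
*If $\mathcal A^\varepsilon(\psi_0,\psi_1)\ne\emptyset$ for every $\varepsilon>0$, then $\mathcal C_r(\psi_0,\psi_1)=0$ for every $r\in(0,\infty]\setminus\{1\}$.*

**Remark 1.** For $j\neq k$,
$$
\frac1{\|B\phi_j\|}\le d(\phi_j,\phi_k)\le\frac1{|b_{jk}|}.
$$
The first inequality comes from multiples of the projection onto $\phi_j$, and the second from the $(j,k)$ entry of $[F,B]$. In particular, under Assumption 1 alone, $\mathcal C_1$ is a distance on eigenstates with values in $[0,\infty]$.

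To compare with the earlier bounds, let $\mathrm iB$ be the adjacency matrix of the cube $\{0,1\}^n$, and let $j,k$ be the vertices $(0,\dots,0)$ and $(1,\dots,1)$. Taking for $f$ the Hamming weight divided by $n$ gives $d(\phi_j,\phi_k)\ge1$. Since $e^{\pi B/2}\phi_j$ is collinear with $\phi_k$, we also have $d(\phi_j,\phi_k)\le\pi/2$. The lower and upper bounds for $\mathcal C_1$ recalled in Section 1.2 are of order $n^{-1/2}$ and $n$.

### 2.3 Approximation results

Assumption 1 is in force from now on. The first lemma is a variant of bang-bang approximation; compare Boussaïd et al. (2024, Lemma 1).

**Lemma 3.** *Let $a>0$ and $\tau,c\in\mathbf R$. Then $e^{\tau(A+cB)}$ is in the strong closure of the propagators of controls with values in $\{-a,0,a\}$ and $L^1$ norm $|c\tau|$.*

**Proof.** By Dirichlet's simultaneous approximation theorem, there are $t_n\to+\infty$ such that $e^{t_nA}\to I$ strongly. Hence $e^{sA}=\lim e^{(s+t_n)A}$ is a limit of propagators of zero controls, for every real $s$.

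Let $\tau\neq0$ and $\beta=|c\tau|/a$, and choose $a'=\pm a$ with $\beta a'=c\tau$. On $\mathcal D$ we have $(\tau-\beta)A+\beta(A+a'B)=\tau(A+cB)$, which is essentially skew-adjoint. Trotter's formula (Reed and Simon, 1980, Theorem VIII.31) therefore gives
$$
\big(e^{(\tau-\beta)A/n}\,e^{\beta(A+a'B)/n}\big)^n\longrightarrow e^{\tau(A+cB)}\quad\text{strongly}.
$$
The pulses on the left have total $L^1$ norm $\beta a=|c\tau|$, and multiplication of unitary operators is strongly continuous. ∎

In particular, $\mathcal C_1(\psi,e^{sA}\psi)=0$ for all real $s$. If the eigenvalues are rationally independent, Kronecker's theorem shows that every diagonal unitary operator $Z$ is a strong limit of operators $e^{sA}$. In that case
$$
\mathcal C_1(\psi,Z\psi)=0. \tag{3}
$$

The second lemma is a form of the convexification used by Agrachev and Chambrion (2006) and Boscain et al. (2012). Put $B(t)=e^{-tA}Be^{tA}$. Let $\mathcal K_N$ be the set of linear maps $\mathcal L_N\to\mathcal L_N$ that are limits, in the norm of operators from $\mathcal L_N$ to $H$, of finite sums $\sum a_iB(t_i)$ with real $a_i$ and $\sum|a_i|\le1$. It is a compact, convex, symmetric set of skew-Hermitian matrices.

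For a trigonometric polynomial $p$ with arbitrary real frequencies, we write $\hat p(\omega)=\operatorname{Av}(p(t)e^{\mathrm i\omega t})$, where $\operatorname{Av}=\lim_{T\to\infty}\frac1T\int_0^T$.

**Lemma 4.** *(a) Let $M:[0,T]\to\mathcal K_N$ be measurable, and let $\dot x=M(t)x$ with $\|x(0)\|=1$. Then $\mathcal C_1(x(0),x(T))\le T$.*

*(b) Let $p$ be a real trigonometric polynomial such that $\hat p(\lambda_l-\lambda_m)b_{lm}=0$ whenever $m\le N<l$. Then*
$$
\big(\hat p(\lambda_l-\lambda_m)\,b_{lm}\big)_{l,m\le N}\in(\operatorname{Av}|p|)\,\mathcal K_N .
$$

**Proof.** (a) Suppose first that $M$ is constant. Choose a sum $\sum a_iB(t_i)$ within $\eta$ of $M$, and set
$$
V(h)=\prod_i e^{-(t_i+h)A}\,e^{h(A+a_iB)}\,e^{t_iA},\qquad h>0 .
$$
By Lemma 3, $\mathcal C_1(\psi,V(h)\psi)\le h$ for every unit vector $\psi$. The $i$-th factor tends strongly to $I$ as $h\to0$, and its derivative on $\mathcal D$ at $h=0$ is $a_iB(t_i)$. As $\mathcal L_N$ is finite-dimensional, it follows that
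$$
\|(V(h)-e^{hM})|_{\mathcal L_N}\|\le h(\eta+o(1)).
$$
Since $V(h)$ is unitary and $e^{hM}$ preserves the unit sphere of $\mathcal L_N$, a telescoping sum gives
$$
\|V(T/n)^nx(0)-e^{TM}x(0)\|\le T(\eta+o(1)).
$$
Let $n\to\infty$, then $\eta\to0$, and use lower semicontinuity.

Piecewise constant $M$ follow by the triangle inequality. A measurable $M$ is the $L^1$ limit of its averages on small intervals. These averages lie in $\mathcal K_N$, and the corresponding solutions converge.

(b) By dominated convergence in $\ell^2$,
$$
\frac1T\int_0^Tp(t)B(t)\phi_m\,\mathrm dt\longrightarrow\sum_l\hat p(\lambda_l-\lambda_m)b_{lm}\phi_l .
$$
For $m\le N$ the limit lies in $\mathcal L_N$. It remains to approximate the integrals by Riemann sums. ∎

## 3. PROOF OF THEOREMS 1 AND 2

### 3.1 Lower bound for the $L^1$ norm

Apply Lemma 3 with negative $\tau$. It shows that $(\Upsilon^u)^{-1}$ is in the strong closure of the propagators of controls with the same $L^1$ norm as $u$. Hence $\mathcal C_1$ is symmetric.

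Let $F$ be as in Definition 2, and let $G$ be the closure of $A+cB$. For $\psi\in\mathcal D$,
$$
|2\Re\langle F\psi,G\psi\rangle|=|c\,\langle\psi,[F,B]\psi\rangle|\le|c|\,\|\psi\|^2 .
$$
Since $\mathcal D$ is a core and $F$ is bounded, the bound extends to the domain of $G$. Thus $t\mapsto\langle e^{tG}\psi,Fe^{tG}\psi\rangle$ is $|c|$-Lipschitz for every unit vector of this domain, and by density for every unit vector. For $u\in\mathcal A^\varepsilon(\psi_0,\psi_1)$ we obtain
$$
\|u\|_{L^1}\ge\langle\psi_1,F\psi_1\rangle-\langle\psi_0,F\psi_0\rangle-2\varepsilon\|F\|.
$$
Letting $\varepsilon\to0$ and taking the supremum over $F$ proves Theorem 1(i).

### 3.2 Upper bound for the $L^1$ norm

We first reduce the problem to a matrix system with free diagonal phases. Duality then provides a Hermitian matrix that carries a current from the initial populations to the final ones. Grothendieck's inequality allows a single vector to carry the same current, and this vector serves as the catalyst.

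**Step 1: a system with free phases.** Fix $N$. Let $\mathbf T_N$ be the group of diagonal unitary matrices of order $N$, and let $B_0$ be the off-diagonal part of $B^{(N)}$. Let $\mathcal U_N(c)$ be the closure of the set of products
$$
Z_0e^{t_1B_0}Z_1\cdots e^{t_nB_0}Z_n,\qquad Z_i\in\mathbf T_N,\quad\textstyle\sum|t_i|\le c .
$$
This set is stable under inversion, and $\mathcal U_N(c)\,\mathcal U_N(c')\subset\mathcal U_N(c+c')$. Put
$$
\mathcal M=\operatorname{conv}\{\pm Z^*B_0Z:Z\in\mathbf T_N\}.
$$
We use two properties of $\mathcal M$.

* **(M1)** If $M\in\mathcal M$ and $\Lambda$ is diagonal with $\|\Lambda\|\le1$, then $\Lambda^*M\Lambda\in\mathcal M$. Indeed, $\Lambda$ is the mean of a random $Z\in\mathbf T_N$ with independent entries. Since $M$ has zero diagonal, $\Lambda^*M\Lambda$ is the mean of $Z^*MZ$.
* **(M2)** Let $G(t)$, $0\le t\le1$, be a continuous family of skew-Hermitian matrices with off-diagonal parts in $c\mathcal M$. Then its propagator at time $1$ belongs to $\mathcal U_N(c)$. Indeed, $e^{G(t)/n}\in\mathcal U_N(c/n)$ by the Lie product formula, and the propagator is a limit of products of $n$ such factors.

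**Lemma 5.** *Let $A$ be non-resonant of order $q$, let $U\in\mathcal U_N(c)$, and let $x\in\mathcal L_N$ be a unit vector. There is $Z\in\mathbf T_N$ such that $\mathcal C_1(x,ZUx)\le\kappa_qc$. If $q=\infty$, one may take $Z=I$.*

**Proof.** Let $q<\infty$ and consider the Fejér kernel
$$
\Theta_q(\tau)=\sum_{|n|<q}\Big(1-\frac{|n|}q\Big)e^{-\mathrm in\tau}\ge0 .
$$
Given $Y=\operatorname{diag}(e^{\mathrm i\vartheta_l})\in\mathbf T_N$, form the Riesz product $p(t)=\prod_{l\le N}\Theta_q(\lambda_lt+\vartheta_l)$. Its frequencies are the sums $\sum_{l\le N}n_l\lambda_l$ with $|n_l|<q$. By non-resonance, $\operatorname{Av}|p|=\hat p(0)=1$, and
$$
\hat p(\lambda_l-\lambda_m)=\begin{cases}\kappa_q^{-1}e^{-\mathrm i(\vartheta_l-\vartheta_m)}& l,m\le N,\ l\ne m,\\ 0& m\le N<l.\end{cases}
$$
Lemma 4(b) gives $Y^*B'Y\in\kappa_q\mathcal K_N$, where $B'=B_0+\kappa_q\operatorname{diag}(b_{ll})$.

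By the Lie product formula, $\mathcal U_N(c)$ is unchanged when $B_0$ is replaced by $B'$. Moving the diagonal factors to the left, we can write $U=\lim Z_n^*U_n$. Here $Z_n\in\mathbf T_N$, and $U_n$ is a product of factors $\exp(t_iY_i^*B'Y_i)$ with $\sum|t_i|\le c$. Lemma 4(a) gives $\mathcal C_1(x,U_nx)\le\kappa_qc$. Along a subsequence $Z_n\to Z$, so $U_n\to ZU$, and we conclude by lower semicontinuity.

If $q=\infty$, apply this to every finite order and use (3). ∎

**Step 2: duality.** For a finitely supported Hermitian matrix $\sigma$, define a finitely supported real sequence by
$$
(\partial\sigma)_l=2\Re\sum_m b_{lm}\sigma_{ml}.
$$
The term $m=l$ vanishes, because $b_{ll}$ is imaginary. If $\sigma$ has order $N$ and $F=\operatorname{diag}(f_l)_{l\le N}$, then
$$
\sum_lf_l(\partial\sigma)_l=\operatorname{tr}\big([F,B^{(N)}]\sigma\big). \tag{4}
$$
In particular $\sum_l(\partial\sigma)_l=0$. We write $|\psi|$ for the vector with coordinates $|\langle\phi_l,\psi\rangle|$.

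**Lemma 6.** *Let $d(\psi_0,\psi_1)<\delta<\infty$ and $\eta>0$. There are an integer $N$, unit vectors $y,y'\in\mathcal L_N$ with nonnegative coordinates, and a Hermitian matrix $\sigma$ of order $N$ such that*
$$
\|y-|\psi_0|\|<\eta,\qquad\|y'-|\psi_1|\|<\eta,\qquad\operatorname{tr}|\sigma|\le\delta,\qquad(\partial\sigma)_l=y_l'^2-y_l^2 .
$$

**Proof.** The set $\mathcal V=\{\partial\sigma:\operatorname{tr}|\sigma|\le1\}$ is convex and symmetric in real $\ell^1$. The matrices $[F,B^{(N)}]$ are Hermitian, so (4) gives, for $f\in\ell^\infty$,
$$
\sup_{v\in\mathcal V}\sum_lf_lv_l=\sup_N\|[F,B^{(N)}]\|=\|[F,B]\|.
$$
Let $\rho,\rho'$ be the populations of $\psi_0,\psi_1$, and take $d(\psi_0,\psi_1)<\delta'<\delta$. Then $\rho'-\rho$ lies in the closure of $\delta'\mathcal V$. Otherwise the Hahn–Banach theorem would give $f$ with $\|[F,B]\|\le1$ and $\sum f_l(\rho'_l-\rho_l)>\delta'$.

Choose $v_n=\partial\sigma_n\to\rho'-\rho$ with $\operatorname{tr}|\sigma_n|\le\delta'$. Let $\mu_n$ be the truncation of $\min(\rho,\rho')$ to the first $n$ levels. The sequences $v_n^-+\mu_n$ and $v_n^++\mu_n$ are nonnegative and finitely supported, and their difference is $v_n$. They converge in $\ell^1$ to $\rho$ and $\rho'$, and they have the same sum $s_n\to1$.

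For large $n$, divide these two sequences and $\sigma_n$ by $s_n$, and let $y,y'$ be the coordinatewise square roots. The estimates on $y,y'$ follow from $(\sqrt s-\sqrt t)^2\le|s-t|$. ∎

**Step 3: a vector carrying the current.** We recall the complex Grothendieck inequality, with the bound $K_G<1.405$ of Haagerup (1987). For every finite complex matrix $(a_{lm})$ and all vectors $\xi_l,\zeta_m$ in the unit ball of a complex Hilbert space,
$$
\Big|\sum a_{lm}\langle\xi_l,\zeta_m\rangle\Big|\le K_G\max_{|\alpha_l|,|\beta_m|\le1}\Big|\sum a_{lm}\alpha_l\overline{\beta_m}\Big|.
$$
By separation, the matrix $(\langle\xi_l,\zeta_m\rangle)$ is then $K_G$ times a convex combination of matrices $\alpha\beta^*$ with $\|\alpha\|_\infty,\|\beta\|_\infty\le1$.

**Lemma 7.** *Let $\sigma$ be Hermitian of order $N$, and let $w_l=\sqrt{|\sigma|_{ll}}$, where $|\sigma|=(\sigma^2)^{1/2}$. There is a skew-Hermitian matrix $G$, with off-diagonal part in $2K_G\mathcal M$, such that*
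$$
2w_l(Gw)_l=(\partial\sigma)_l\qquad\text{for all }l\le N .
$$

**Proof.** Put $\xi_l=|\sigma|^{1/2}\phi_l/w_l$ if $w_l>0$, and $\xi_l=0$ otherwise. The matrix $C_{lm}=\langle\xi_l,\operatorname{sgn}(\sigma)\xi_m\rangle$ is Hermitian, and $\sigma_{lm}=w_lw_mC_{lm}$.

Decompose $C$ by Grothendieck's inequality, take Hermitian parts, and use
$$
\tfrac12(\alpha\beta^*+\beta\alpha^*)=\tfrac14(\alpha+\beta)(\alpha+\beta)^*-\tfrac14(\alpha-\beta)(\alpha-\beta)^* .
$$
This gives $C=\sum_ic_iz_iz_i^*$ with real $c_i$, $\sum|c_i|\le2K_G$ and $\|z_i\|_\infty\le1$. By (M1),
$$
M=\sum_ic_i\operatorname{diag}(z_i)^*B_0\operatorname{diag}(z_i)\in2K_G\mathcal M .
$$
Its off-diagonal entries are $M_{lm}=b_{lm}C_{ml}$. Hence
$$
2\Re\big(w_l(Mw)_l\big)=2\Re\sum_{m\ne l}b_{lm}\sigma_{ml}=(\partial\sigma)_l .
$$
Let $D$ be diagonal, with $D_{ll}=-\mathrm i\,\Im(Mw)_l/w_l$ if $w_l>0$ and $D_{ll}=0$ otherwise. Then $G=M+D$ has the required properties. ∎

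**Step 4: transport with a catalyst.**

**Lemma 8.** *Let $y,y',\sigma,\delta$ be as in Lemma 6, and let $0<\theta<\pi/2$. There is $U\in\mathcal U_N(2K_G\,\delta\cot^2\theta)$ such that $\Re\langle y',Uy\rangle\ge\cos2\theta$.*

**Proof.** Take $w$ and $G$ from Lemma 7, and put $\nu=\tan^2\theta/\delta$. For $0\le t\le1$ define
$$
x_l(t)=\sqrt{(1-t)y_l^2+t\,y_l'^2+\nu w_l^2},\qquad\Lambda(t)=\operatorname{diag}\Big(\frac{\sqrt\nu\,w_l}{x_l(t)}\Big),
$$
where the entry of $\Lambda$ is zero if $w_l=0$. The matrix $\Lambda$ is continuous in $t$, has norm at most $1$, and satisfies $\Lambda x=\sqrt\nu\,w$. If $w_l>0$,
$$
\frac1\nu(\Lambda G\Lambda x)_l=\frac{w_l(Gw)_l}{x_l}=\frac{y_l'^2-y_l^2}{2x_l}=\dot x_l .
$$
If $w_l=0$, then $(\partial\sigma)_l=0$, so $x_l$ is constant, and $(\Lambda G\Lambda x)_l=0$ as well. Thus $\dot x=\nu^{-1}\Lambda G\Lambda x$. By (M1) and (M2), the propagator $U$ of this equation belongs to $\mathcal U_N(2K_G/\nu)$. It maps $x(0)$ to $x(1)$.

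Now $\|x(t)\|^2=1+\nu\operatorname{tr}|\sigma|\le\cos^{-2}\theta$, while $\langle y,x(0)\rangle\ge1$ and $\langle y',x(1)\rangle\ge1$. For the real scalar product $\Re\langle\cdot,\cdot\rangle$, the angle between $y$ and $x(0)$ is therefore at most $\theta$, and so is the angle between $y'$ and $x(1)$. Since $U$ preserves angles, the angle between $Uy$ and $y'$ is at most $2\theta$. ∎

**Proof of Theorem 1(iii).** We may assume that $d(\psi_0,\psi_1)$ is finite. Take $\delta>d(\psi_0,\psi_1)$, and apply Lemmas 6 and 8 with $\eta=\varepsilon/200$ and $\sin\theta=0.49\,\varepsilon$. Then $\|Uy-y'\|\le2\sin\theta=0.98\,\varepsilon$. By Lemma 5,
$$
\mathcal C_1(y,Uy)\le\frac{2K_G\,\delta}{(0.49\,\varepsilon)^2}\le\frac{12\,\delta}{\varepsilon^2}.
$$
Concatenate controls that approximately steer $\psi_0$ to $|\psi_0|$, then $y$ to $Uy$, then $|\psi_1|$ to $\psi_1$. The first and last transfers have zero cost by (3). The final error is at most $0.99\,\varepsilon$ plus three arbitrarily small terms. Let $\delta$ decrease to $d(\psi_0,\psi_1)$. ∎

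**Step 5: removal of the error.** We use one round of amplitude amplification with adjusted phases (Chi and Kim, 1999; Brassard et al., 2002).

**Proof of Theorem 1(ii).** The lower bounds follow from (i). Let $\psi\in H_S$ be a unit vector with $d(\phi_j,\psi)<\delta<\infty$, and let $\Pi$ be the orthogonal projection onto $H_S$. Fix $\theta<\pi/6$, and choose $\eta>0$ with $\cos2\theta-2\eta\ge1/2$. Put $c=2K_G\delta\cot^2\theta$. Lemmas 6 and 8 give $N\ge j$ and $U\in\mathcal U_N(c)$ such that $\chi=U\phi_j$ satisfies
$$
\|\Pi\chi\|\ge\Re\langle|\psi|,U\phi_j\rangle\ge\cos2\theta-2\eta\ge\tfrac12 .
$$
Put $a=\|\Pi\chi\|^2$. Since $a\ge1/4$, we can choose $z=e^{\mathrm i\varphi}$ with $4a\sin^2(\varphi/2)=1$. On $\mathcal L_N$, the operators
$$
Z_1=I+(z-1)\Pi,\qquad Z_2=I+(z-1)\phi_j\phi_j^*
$$
belong to $\mathbf T_N$. Hence $Q=UZ_2U^{-1}Z_1U\in\mathcal U_N(3c)$. We have
$$
Q\phi_j=Z_1\chi+(z-1)\big(1+(z-1)a\big)\chi,
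$$
and therefore
$$
(I-\Pi)Q\phi_j=\big(z+(z-1)^2a\big)(I-\Pi)\chi=z\big(1-4a\sin^2\tfrac\varphi2\big)(I-\Pi)\chi=0 .
$$
So $Q\phi_j\in H_S$. Diagonal operators preserve $H_S$, and Lemma 5 gives $\mathcal C_1(\phi_j,S)\le3\kappa_qc$. Let $\theta\to\pi/6$ and $\delta\to d(\phi_j,\psi)$, and take the infimum over $\psi$:
$$
\mathcal C_1(\phi_j,S)\le18K_G\,\kappa_q\,d(\phi_j,S)\le26\,\kappa_q\,d(\phi_j,S).
$$
Finally, let $S=\{k\}$. Non-resonance implies $\lambda_k\ne0$, so the free evolution adjusts the phase of the final state at no cost. ∎

### 3.3 $L^r$ norms with $r\ne1$

**Proof of Theorem 2.** The inequality $\ge$ follows from $\ell(u)\ge|u|\inf_{a>0}\ell(a)/a$.

Conversely, let $u\in\mathcal A^\varepsilon(\psi_0,\psi_1)$ and $a>0$. Apply Lemma 3 to each constant piece of $u$. This gives $v\in\mathcal A^\varepsilon(\psi_0,\psi_1)$ with values in $\{-a,0,a\}$ and $\|v\|_{L^1}=\|u\|_{L^1}$. For this control,
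$$
\int\ell(v)=\frac{\ell(a)}a\,\|u\|_{L^1},
$$
which proves the identity. Moreover $\int|v|^r=a^{r-1}\|u\|_{L^1}$ and $\|v\|_{L^\infty}\le a$. Let $a\to\infty$ if $r<1$, and $a\to0$ if $1<r\le\infty$. ∎

### 3.4 A resonant counterexample

A system has a non-degenerate chain of connectedness as soon as the graph $\{(l,m):b_{lm}\neq0\}$ is connected and its edges have pairwise distinct gaps $|\lambda_l-\lambda_m|$. This condition cannot replace non-resonance in Theorem 1(ii), whatever the constant.

**Proposition 9.** *Let $\lambda_1=1$, $\lambda_2=3/2$ and $\lambda_l=l$ for $l\ge3$. For every power $n$ of $2$, there is a skew-adjoint $B$ with $\|B\|\le3$ such that $(A,B)$ has a non-degenerate chain of connectedness and*
$$
d(\phi_1,\phi_2)\le2,\qquad\mathcal C_1(\phi_1,\phi_2)\ge\tfrac16\log(n/2).
$$

**Proof.** Let $E=\{3,\dots,n+2\}$. The Rudin–Shapiro construction (Rudin, 1959) gives signs $\epsilon_l$ with $|\sum_{l\in E}\epsilon_le^{-\mathrm ilt}|\le\sqrt{2n}$ for all $t$. Put
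$$
\alpha=\frac1{\sqrt n}\sum_{l\in E}\phi_l+\sum_{l>n+2}2^{-l}\phi_l,\qquad\beta=\frac1{\sqrt n}\sum_{l\in E}\epsilon_l\phi_l .
$$
Let $B=B_1+B_2$, where $B_1=\alpha\phi_1^*-\phi_1\alpha^*$ and $B_2=\beta\phi_2^*-\phi_2\beta^*$. Then $\|B_1\|\le2$ and $\|B_2\|=1$. The coupling graph is connected, and its gaps $l-1$ and $l-3/2$ are pairwise distinct.

If $\|[F,B]\|\le1$, applying the commutator to $\phi_i$ gives $\frac1n\sum_{l\in E}(f_l-f_i)^2\le1$ for $i=1,2$. Hence $|f_1-f_2|\le2$.

Next, $\|B_2e^{tA}B_1\|=|\langle\beta,e^{tA}\alpha\rangle|\le\sqrt{2/n}$ for all $t$. Expand $\langle\phi_2,\Upsilon^u\phi_1\rangle$ in its Dyson series, and write each $B$ as $B_1+B_2$. Since $B_2\phi_1=0$ and $\phi_2^*B_1=0$, in every nonzero term $B_1$ acts first and $B_2$ acts last. Every such term thus contains a factor $B_2e^{tA}B_1$, and
$$
|\langle\phi_2,\Upsilon^u\phi_1\rangle|\le\sqrt{2/n}\,\sum_{m\ge0}\frac{(3\|u\|_{L^1})^m}{m!}=\sqrt{2/n}\;e^{3\|u\|_{L^1}} .
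$$
The bound on $\mathcal C_1$ follows. ∎

## 4. ROTATION OF A PLANAR MOLECULE

### 4.1 The model

Consider $\mathrm i\partial_t\psi=-\partial_\theta^2\psi+u(t)\cos\theta\,\psi$ on the odd functions of the circle. In the basis $\phi_k=\sin(k\theta)/\sqrt\pi$, $k\ge1$, we have $\lambda_k=k^2$ and $b_{k,k+1}=b_{k+1,k}=-\mathrm i/2$. All other entries of $B$ vanish.

Boussaïd et al. (2013) computed $\mathcal C_1(\phi_1,\phi_2)=\pi$. We show that over long distances the cost per level is $1$. The spectrum is resonant, so Theorem 1(ii) does not apply, but the lower bound by $d$ is asymptotically exact.

### 4.2 Asymptotics of $\mathcal C_1(\phi_j,\phi_k)$

**Proposition 10.** *For every $\eta>0$ there is $C_\eta$ such that, for all $j,k\ge1$,*
$$
|k-j|\le d(\phi_j,\phi_k)\le\mathcal C_1(\phi_j,\phi_k)\le(1+\eta)|k-j|+C_\eta .
$$

**Proof.** For $f_l=\min(l,\max(j,k))$, the matrix $[F,B]$ is tridiagonal, with zero diagonal and entries of modulus at most $1/2$. Its norm is at most $1$, which gives the lower bound. For the upper bound, we spread the state into a wave packet, translate the packet, and concentrate it again.

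*Elementary rotations.* Put $R_k=\frac12(\phi_{k+1}\phi_k^*-\phi_k\phi_{k+1}^*)$. Suppose that a real trigonometric polynomial $p$ satisfies $\hat p(2k+1)=\mathrm iJ_k$ for $1\le k\le N$, with real $J_k$ and $J_N=0$. Lemma 4(b) gives
$$
\sum_{k<N}J_kR_k\in(\operatorname{Av}|p|)\,\mathcal K_N. \tag{5}
$$
For $p=2\sin((2k+1)t)$ this reads $R_k\in\frac4\pi\mathcal K_N$, $k<N$. A rotation of angle at most $\pi/2$ in the plane $(\phi_k,\phi_{k+1})$ therefore costs at most $4$. Emptying the levels one at a time from the top, we get
$$
\mathcal C_1(\phi_j,x)\le4m \tag{6}
$$
for every unit vector $x$ with nonnegative coordinates supported in $\{j,\dots,j+m\}$.

*A travelling packet.* Let $0<a<1$, and let $L\ge3$ be an integer. Put $\chi(y)=\min(1,(L-|y|)_+)$, and let $g$ be the probability density proportional to $e^{-ay^2}\chi(y)$. For $n\in\mathbf Z$ and $0\le s\le1$, define
$$
x_n(s)=\Big(\int_{n-1-s}^{n-s}g\Big)^{1/2},\qquad J(y)=g(y)\Big(\int_{y-1}^yg\int_y^{y+1}g\Big)^{-1/2},
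$$
with $J(y)=0$ for $|y|\ge L$. Then $\sum x_n^2=1$ and $x_n(1)=x_{n-1}(0)$. For $0<s<1$, the identity $\frac{\mathrm d}{\mathrm ds}x_n^2=g(n-1-s)-g(n-s)$ yields
$$
\dot x_n=\tfrac12\big(J(n-1-s)\,x_{n-1}-J(n-s)\,x_{n+1}\big). \tag{7}
$$
Here $x_n>0$ for $-L<n\le L+1$, and both sides of (7) vanish for the other $n$.

*The shape of $J$.* Let $J_\infty$ be defined like $J$, with $\gamma(y)=e^{-ay^2}$ in place of $g$. Explicitly,
$$
J_\infty(y)=\Big(\int_0^1e^{2ayv-av^2}\mathrm dv\int_0^1e^{-2ayv-av^2}\mathrm dv\Big)^{-1/2}.
$$
With $\Phi(\xi)=\xi/\sinh\xi$, this gives $\Phi(ay)\le J_\infty(y)\le e^a\Phi(ay)$. Since $|(\log\Phi)'|\le1$,
$$
|J_\infty(n-s)-\Phi(an)|\le(e^{2a}-1)\Phi(an). \tag{8}
$$
The right-hand side has $\ell^2(\mathbf Z)$ norm $O(\sqrt a)$, because $\sum_n\Phi(an)^2=O(1/a)$.

We have $J=J_\infty$ on $[-L+2,L-2]$. Let $L-2\le y<L$. The function $\gamma$ decreases on $[y-1,y+1]$. Moreover $\chi\ge1/2$ on $[y-1,y-\frac12]$, and $\chi\ge\chi(y)/2$ on $[y,y+\chi(y)/2]$. Therefore
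$$
\int_{y-1}^y\gamma\chi\ge\frac14\int_{y-1}^y\gamma,\qquad\int_y^{y+1}\gamma\chi\ge\frac{\chi(y)^2}4\int_y^{y+1}\gamma .
$$
By symmetry, $0\le J\le4J_\infty$ on the whole line.

Now write
$$
J(n-s)=P_n+e_n(s),\qquad P_n=\Phi(an)\,(1-|n|/L)_+ .
$$
Both terms vanish for $|n|>L$. From (8) and dominated convergence,
$$
\limsup_{L\to\infty}\ \sup_{0<s<1}\|e(s)\|_{\ell^2}=O(\sqrt a).
$$
We fix $a$, and then $L$, so that $\sqrt2\,\|e(s)\|_{\ell^2}\le\eta/2$ for all $s$. We also fix an integer $q\ge2$ with $q/(q-1)\le1+\eta/2$.

*Cost of a translation.* The function $\Phi(\xi)=\prod_{m\ge1}(1+\xi^2/(\pi m)^2)^{-1}$ is positive definite, and so is the sequence $(1-|n|/L)_+$. Hence $P(t)=\sum_nP_ne^{-2\mathrm int}$ is nonnegative, with mean $1$. For an integer $c>L$, put $\omega=2c+1$, $N=c+L+1$ and
$$
p_s(t)=\frac q{q-1}\,P(t)\,\Theta_q\Big(\omega t-\frac\pi2\Big)+2\sum_{|n|\le L}e_n(s)\sin\big((\omega+2n)t\big).
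$$
The first term is nonnegative, and its frequencies are the numbers $m\omega+2n$ with $|n|\le L$. Since $\omega>2L+1$, such a frequency is zero only if $m=n=0$. For the same reason, it is an odd number in $[3,2N+1]$ only if $m=1$. It follows that
$$
\hat p_s(2k+1)=\mathrm i\,J(k-c-s)\quad(1\le k\le N),\qquad\operatorname{Av}|p_s|\le\frac q{q-1}+\sqrt2\,\|e(s)\|_{\ell^2}\le1+\eta .
$$
The coefficient for $k=N$ is zero. By (5), $\sum_nJ(n-s)R_{c+n}\in(1+\eta)\mathcal K_N$.

Put $X_c=\sum_nx_n(0)\phi_{c+n}$. Equation (7) and Lemma 4(a) give $\mathcal C_1(X_c,X_{c+1})\le1+\eta$ for every $c>L$. By (6), $\mathcal C_1(\phi_j,X_{j+L})\le8L$ for every $j\ge1$. The triangle inequality gives the result with $C_\eta=16L$. ∎

**Remark 2.** Keep this operator $B$, and replace the eigenvalues $k^2$ by rationally independent ones. By Kronecker's theorem the sets $\mathcal K_N$ can only grow, so Proposition 10 remains true. The constant $1$ in the lower bound of Theorem 1(ii) is therefore optimal.

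## 5. CONCLUSION AND PERSPECTIVES

### 5.1 Conclusion

For non-resonant systems satisfying Assumption 1, the $L^1$ cost between eigenstates is equivalent to the spectral distance of the control operator, with constants independent of the system and of its dimension. Without any non-resonance condition, all other $L^r$ costs vanish on approximately feasible transfers. For the odd states of the planar molecule, the $L^1$ cost per level tends to $1$ over long distances.

### 5.2 Future works

We do not expect the constant $26$ to be optimal. Our controls take both signs and we give no bound on their duration, so the cost under a sign or time constraint remains to be determined. It would also be interesting to characterize the spectra for which $\mathcal C_1$ and $d$ are equivalent on eigenstates uniformly in $B$. Non-resonance of order $2$ is sufficient, and Proposition 9 shows that some condition is necessary.
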